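# A Square-Root Convergence Radius for Iterative Refinement of a Subset of Eigenvectors of Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Terao, Ozaki, Imamura, and Ogita refines $k$ eigenvectors of an $n\times n$ real symmetric matrix $A$ by matrix multiplications. We analyze it in exact arithmetic, with each iterate replaced by its orthonormal polar factor. Suppose that the targeted eigenvalues are distinct and dominate the others in modulus, with dominance ratio $\gamma<1$. Let $g$ be their smallest gap, $m$ their smallest modulus, and $\delta=\min(g,m)$. We prove convergence from every orthonormal start within spectral-norm distance $c_0\sqrt{\delta/\|A\|}$ of the eigenvectors, where $c_0$ is an absolute constant. The earlier error bound certifies contraction only on a radius that is linear in the gap and shrinks as $k\to\infty$ or $\gamma\to1$. For $k\ge2$, the new radius has the optimal order for every such matrix with $g\le m$ whose spectrum has width comparable to $\|A\|$. We also remove the factor $\sqrt k$ from the known one-step bound and give a counterexample to a previously stated condition for monotone decrease of the error.

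## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenpairs
$$Ax_i=\lambda_ix_i,\qquad i=1,\dots,n.$$
Iterative refinement turns inexpensive approximations of the eigenvectors into accurate ones. Its usefulness depends on how inaccurate the initial approximations may be.

Newton refinement of one eigenpair was studied by Dongarra, Moler, and Wilkinson [4]. Ogita and Aishima [9] refine a full eigenbasis by matrix multiplications. In the form recorded in [14, Theorem 1], the analysis of their method requires an initial error of order $g/(\sqrt n\|A\|)$, where $g$ is the smallest eigenvalue gap. Related analyses treat multiple eigenvalues [11], certified Newton-type diagonalization [6], and non-Hermitian matrices [13].

Terao, Ozaki, Imamura, and Ogita [15] extended this approach to a subset $X=(x_1,\dots,x_k)$, using $O(nk)$ storage. Put
$$m=\min_{j\le k}|\lambda_j|,\qquad \mu=\max_{i>k}|\lambda_i|,\qquad g_j=\min_{i\le k,\ i\ne j}|\lambda_i-\lambda_j|,\qquad g=\min_{j\le k}g_j,$$
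with $g_1=\infty$ if $k=1$, and set
$$\gamma_j=\mu/|\lambda_j|,\qquad \gamma=\mu/m,\qquad \delta=\min(g,m).$$
Their main result [15, Theorem 3.6] bounds the effect of one step and identifies $\gamma_j$ as the asymptotic factor. For an initial error $\epsilon$, the bound is below one only if
$$\epsilon\lesssim\frac{1-\gamma_j}{\|A\|}\min\Bigl(\frac{g_j}{\sqrt k},\,|\lambda_j|\Bigr).\tag{1.1}$$
A square-root condition for a decrease of the error is stated in [15, Theorem 3.7], but Example 8 below shows that this statement is false.

In this paper, we prove that the iteration nevertheless converges on the square-root scale. Throughout, arithmetic is exact, and the iterates are orthonormalized by their polar factors unless stated otherwise. Our contributions are as follows.

- **Convergence radius (Theorem 6).** Let $g>0$ and $\gamma<1$. If $X_0$ has orthonormal columns and $\epsilon=\|X-X_0\|\le c_0\sqrt{\delta/\|A\|}$, then
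$$\|X-X_t\|\le\gamma^t\epsilon+C_0\frac{\|A\|\epsilon^2}{\delta}\max(\gamma,\tfrac12)^t\qquad(t\ge0).$$
The constants are absolute. In particular, they do not depend on $n$, $k$, or $\gamma$.
- **Sharpness (Theorem 7).** For every such matrix with $k\ge2$, convergence to $X$ fails from some start within distance $3\sqrt{g/(\lambda_{\max}-\lambda_{\min})}$.
- **One step (Theorem 1).** We remove $\sqrt k$ from the local one-step bound, and we bound the error of each column by a multiple of its own previous error. Orthonormality is not needed here.
- **Full eigenbasis (Theorem 9).** For simple eigenvalues, the Ogita–Aishima update, run without a cluster test or orthonormalization, converges quadratically from distance $c_1\sqrt{g/\|A\|}$.

For example, take the eigenvalues $1/n,2/n,\dots,1$ and target the $k$ largest, with $2\le k\le n/2$. Condition (1.1), imposed for all $j$, gives a radius of order $n^{-2}k^{-1/2}$. Theorems 6 and 7 show that the true radius has order $n^{-1/2}$.

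The iteration is related to the simultaneous iteration of Jennings and Clint [3, 5], which also decouples the columns by first-order perturbation formulas. If the projected eigenproblem is solved exactly at every step, it becomes classical subspace iteration, which has the rates $\gamma_j$ from almost every start [10, 12]. Polynomial filters give faster rates; see, e.g., [7]. Our results concern the convergence region of the refinement without projected eigenproblems. We do not claim a faster eigensolver.

Section 2 fixes notation. Section 3 describes the iteration and proves the main results. Section 4 treats variants, and Section 5 concludes.

## 2. Notation

The symbol $\|\cdot\|$ denotes the spectral norm, $e_j$ is the $j$th coordinate vector, and $[P,Q]=PQ-QP$. The diagonal part of $P$ is $\operatorname{diag}P$. Transposition never includes complex conjugation. We write $\operatorname{spr}(A)=\lambda_{\max}-\lambda_{\min}$.

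The relations $a\lesssim b$ and $P=O(b)$ mean $a\le Cb$ and $\|P\|\le Cb$ with an **absolute** constant $C$. In Lemmas 3–5, "sufficiently small" means smaller than an absolute constant.

## 3. Main Results

Throughout this section, the $x_i$ are orthonormal, $1\le k<n$, and
$$g>0,\qquad\gamma<1.\tag{3.1}$$
The eigenvalues may have either sign, and the untargeted ones may be multiple. Put
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad B=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n),\qquad\rho=\max(\gamma,\tfrac12).$$

### 3.1. Algorithm

Let $\widehat H\in\mathbb R^{n\times n}$ have the approximation $\widehat X$ as its first $k$ columns. Let
$$d_j=\frac{\widehat x_j^TA\widehat x_j}{\widehat x_j^T\widehat x_j},\qquad D=\operatorname{diag}(d_1,\dots,d_k),\qquad V=\widehat H^T(A\widehat X-\widehat XD).$$
The step of [15, Algorithm 3.4] is
$$\widetilde X=\widehat X+\widehat H\widetilde E,\qquad
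\widetilde e_{ij}=\begin{cases}(1-\widehat x_j^T\widehat x_j)/2,&i=j,\\ v_{ij}/(d_j-d_i),&i\le k,\ i\ne j,\\ v_{ij}/d_j,&i>k.\end{cases}\tag{3.2}$$
That algorithm also has a safeguard for differences $|d_i-d_j|$ below a threshold. We omit it, since under the hypotheses of Theorem 6 no threshold below $g/2$ is ever reached.

The compact WY construction of $\widehat H$ in [15] requires $\widehat X^T\widehat X=I$ and then produces an orthogonal matrix. In that case (3.2) does not depend on the remaining columns of $\widehat H$. Indeed, define
$$S=\widehat X^TA\widehat X,\qquad N=S-D,\qquad R=A\widehat X-\widehat XS,\qquad Z=RD^{-1},$$
and let $F$ have entries $f_{ij}=s_{ij}/(d_j-d_i)$ for $i\ne j$ and $f_{jj}=0$. Then
$$\widetilde X=\widehat X(I+F)+Z.\tag{3.3}$$
Since $F^T=-F$, $[F,D]=N$, and $\widehat X^TZ=0$, we have
$$\widetilde XD=A\widehat X+\widehat XDF,\tag{3.4}$$
$$G:=\widetilde X^T\widetilde X=I+F^TF+Z^TZ=I+(\widetilde X-\widehat X)^T(\widetilde X-\widehat X).\tag{3.5}$$

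Reorthogonalization is optional in [15], and its form is left open. We perform it at every step, using the polar factor:
$$\Phi(\widehat X)=\widetilde XG^{-1/2},\qquad X_{t+1}=\Phi(X_t).\tag{3.6}$$
The storage remains $O(nk)$. We denote the columns of $X_t$ by $x_j^{(t)}$.

The iteration commutes with orthogonal changes of basis and is unaffected by nonzero scalings of $A$. In the proofs of Sections 3.2 and 3.3 we therefore assume
$$A=\operatorname{diag}(\Lambda,B),\qquad X=\begin{pmatrix}I\\0\end{pmatrix},\qquad\|A\|=1.$$

### 3.2. Convergence Analysis

#### 3.2.1. Previous work

Let $H$ be orthogonal with first $k$ columns $X$, and put $\eta=\|\widehat H-H\|$. For orthogonal $\widehat H$ and small $\eta$, the estimate of [15, Theorem 3.6] has the form
$$\frac{\|x_j-\widetilde x_j\|}{\|X-\widehat X\|}\le\gamma_j+C\|A\|\eta\Bigl(\frac{\sqrt k}{g_j}+\frac1{|\lambda_j|}\Bigr),\qquad C\ge6.$$
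This is the source of (1.1).

Our analysis uses three classical ideas. Dimension-free estimates for commutator equations appear in the work of Bhatia, Davis, and McIntosh [2]. Our weak norms are $K$-functionals from interpolation theory [1]. The smoothing bound (3.15) is of Ritt type; see [8]. We prove the forms that we need.

#### 3.2.2. Analysis of one step

**Theorem 1.** *Let $H$ be orthogonal with first $k$ columns $X$. Let $\widehat H$ be any real $n\times n$ matrix with first $k$ columns $\widehat X$. Put $\eta=\|\widehat H-H\|$ and $\delta_j=\min(g_j,|\lambda_j|)$. If $\eta\le1/10$ and $4\|A\|\eta^2<\delta_j$, then the $j$th column of (3.2) is defined, and*
$$\|x_j-\widetilde x_j\|\le\left(\frac{(1+\eta)\mu}{|\lambda_j|-2\|A\|\eta^2}+\frac{4\|A\|\eta}{\delta_j-4\|A\|\eta^2}\right)\|x_j-\widehat x_j\|.$$

*Proof.* Use the basis in which $H=I$. In this proof only, $B$ is then a symmetric matrix of norm $\mu$ that need not be diagonal. Put $P=\widehat H-I$, $p=Pe_j$, and $\widehat\delta=\delta_j-4\eta^2\in(0,1]$. For $i\le k$,
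$$|d_i-\lambda_i|\le2\sin^2\angle(x_i,\widehat x_i)\le2\eta^2.$$
The Rayleigh quotient minimizes the residual, so $u=(A-d_jI)\widehat x_j$ satisfies $\|u\|\le\|(A-\lambda_jI)p\|\le2\|p\|$.

Let $\widehat D=\operatorname{diag}(D,0)$. Let $\Theta$ be diagonal, with $j$th entry zero and $i$th entry $1/(d_j-\widehat d_{ii})$ for $i\ne j$. Then $\|\Theta\|\le1/\widehat\delta$ and
$$\Theta u=-(p-p_je_j)+\Theta(A-\widehat D)p.$$
Also $(1-\|\widehat x_j\|^2)/2=-p_j-\|p\|^2/2$. Hence $\widetilde Ee_j=q-p$, where
$$q=\Theta(A-\widehat D)p+\Theta P^Tu-\tfrac12\|p\|^2e_j,\qquad
\|q\|\le\Bigl(\frac\mu{|d_j|}+\frac{2\eta(1+\eta)}{\widehat\delta}+\frac\eta2\Bigr)\|p\|.$$
The result follows from $\widetilde x_j-e_j=(I+P)q-Pp$ and $2(1+\eta)^2+(1+\eta)/2+1<4$. ∎

#### 3.2.3. Norms adapted to the gap

An error of size $\sqrt\delta$ can produce a rotation of order one between neighboring eigenvectors. Such a rotation almost commutes with $\Lambda$. We introduce norms that assign the same size to these two kinds of error.

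Put $h=\delta/m$ and $\Gamma=m\Lambda^{-1}$, and define $\mathcal LY=BY\Lambda^{-1}$. Then
$$\delta\le\sqrt{\delta m}\le\sqrt\delta\le\sqrt h\le1,\qquad\sqrt h\sqrt{\delta m}=\delta,\qquad\|\Gamma\|=1,\qquad\|\mathcal LY\|\le\gamma\|Y\|.$$
Let $K,E$ be complex $k\times k$ matrices, and let $Y$ be a complex matrix with $k$ columns. The *strong norms* are
$$|K|_{\mathcal K,\mathrm s}=\|K\|+\frac{\|[\Lambda,K]\|}\delta,\qquad|E|_{\mathcal E,\mathrm s}=\frac{\|E\|}\delta,\qquad|Y|_{\mathcal Y,\mathrm s}=\frac{\|Y\Lambda\|}{\sqrt{\delta m}}.$$
The *weak norms* are
$$\begin{aligned}
|K|_{\mathcal K,\mathrm w}&=\min\{\|K_1\|/\sqrt\delta+|K_2|_{\mathcal K,\mathrm s}:K=K_1+K_2\},\\
|E|_{\mathcal E,\mathrm w}&=\min\{\|L\|/\sqrt\delta+|E_2|_{\mathcal E,\mathrm s}:E=[\Lambda,L]+E_2\},\\
|Y|_{\mathcal Y,\mathrm w}&=\min\{\|Y_1\|/\sqrt\delta+|Y_2|_{\mathcal Y,\mathrm s}:Y=Y_1+Y_2\}.
\end{aligned}$$
Each weak norm is at most the corresponding strong norm. A statement without the subscripts s and w holds both with all norms strong and with all norms weak.

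For diagonal $D$, let $\mathcal S_DE$ have zero diagonal and off-diagonal entries $e_{ij}/(d_j-d_i)$.

**Lemma 2.** *The following statements hold.*

*(a) The $\mathcal K$-norm is submultiplicative and equals the spectral norm on diagonal matrices. Transposition preserves the $\mathcal K$- and $\mathcal E$-norms. For any matrix $P$ of compatible size,*
$$\|K\|\le|K|_{\mathcal K},\qquad|[\Lambda,K]|_{\mathcal E}\le|K|_{\mathcal K},\qquad\|\operatorname{diag}E\|\le\delta|E|_{\mathcal E},$$
$$\|Y\|\le\sqrt h\,|Y|_{\mathcal Y},\qquad|PY|_{\mathcal Y}\le\|P\||Y|_{\mathcal Y},\qquad|\mathcal LY|_{\mathcal Y,\mathrm s}\le|Y|_{\mathcal Y,\mathrm w}.$$

*(b) $|KE|_{\mathcal E}+|EK|_{\mathcal E}\lesssim|K|_{\mathcal K}|E|_{\mathcal E}$.*

*(c) $|YK|_{\mathcal Y}\lesssim|Y|_{\mathcal Y}|K|_{\mathcal K}$ and $|YE\Lambda^{-1}|_{\mathcal Y}\lesssim|Y|_{\mathcal Y}|E|_{\mathcal E}$.*

*(d) $|Y^TY'|_{\mathcal K}+|Y^TY'\Lambda|_{\mathcal E}\lesssim|Y|_{\mathcal Y}|Y'|_{\mathcal Y}$.*

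*(e) If $D$ is complex diagonal and $\|D-\Lambda\|\le\delta/4$, then $|\mathcal S_DE|_{\mathcal K}\le8|E|_{\mathcal E}$.*

*Proof.* We treat the weak norms, using minimizing decompositions. Setting $K_1,L,Y_1$ and their primed versions to zero gives the proof for the strong norms.

The strong $\mathcal K$-norm is submultiplicative by the product rule for commutators. The weak case follows from $KK'=(K_1K'+K_2K_1')+K_2K_2'$. The last inequality in (a) follows from $\|BY\|\le m\sqrt h\,|Y|_{\mathcal Y,\mathrm w}$. The rest of (a) is immediate from the definitions.

For (b)–(d), normalize all factors to have norm one. Then
$$\|K_1\|,\|L\|,\|Y_1\|\le\sqrt\delta,\qquad\|K_2\|\le1,\qquad\|[\Lambda,K_2]\|,\|E_2\|\le\delta,$$
$$\|Y_2\Lambda\|\le\sqrt{\delta m},\qquad\|Y\|,\|Y_2\|\le\sqrt h.$$
Use the decompositions
$$\begin{aligned}
KE&=[\Lambda,K_2L]+\bigl(K_1[\Lambda,L]-[\Lambda,K_2]L+KE_2\bigr),\\
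YK&=(Y_1K+Y_2K_1)+\bigl(Y_2\Lambda K_2-Y_2[\Lambda,K_2]\bigr)\Lambda^{-1},\\
YE\Lambda^{-1}&=-Y_2L+\bigl(Y_1[\Lambda,L]+Y_2\Lambda L+YE_2\bigr)\Lambda^{-1},\\
Y^TY'&=(Y_1^TY'+Y_2^TY_1')+Y_2^TY_2',\\
Y^TY'\Lambda&=-[\Lambda,Y_2^TY_1']+\bigl(\Lambda Y_2^TY_1'+Y_1^TY_1'\Lambda+Y^TY_2'\Lambda\bigr).
\end{aligned}$$
In each line, the first summand is $O(\sqrt\delta)$, or is the commutator of $\Lambda$ with such a matrix in the first and last lines. The second summand has strong norm $O(1)$. In the fourth line this uses $\|\Lambda Y_2^TY_2'\|,\|Y_2^TY_2'\Lambda\|\le\delta$. The bound for $EK$ follows by transposition.

For (e), we have $|d_i-d_j|\ge|\lambda_i-\lambda_j|/2$. The $\lambda_j$ are real and $\delta$-separated, so
$$\sum_{j\ne i}|d_j-d_i|^{-2}\le8\delta^{-2}\sum_{l\ge1}l^{-2}\le16\delta^{-2}.$$
By Cauchy–Schwarz, all absolute row and column sums of $\mathcal S_DE$ are at most $4\|E\|/\delta$. Hence $\|\mathcal S_DE\|\le4\|E\|/\delta$. From $[\mathcal S_DE,D]=E-\operatorname{diag}E$ we then get $\|[\Lambda,\mathcal S_DE]\|\le4\|E\|$. This proves the strong bound. Finally,
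$$\mathcal S_D[\Lambda,L]=-(L-\operatorname{diag}L)+\mathcal S_D[\Lambda-D,L]$$
has weak norm at most $2\|L\|/\sqrt\delta+4\|L\|$. This proves the weak bound. ∎

We parametrize matrices near $X$ with $\widehat X^T\widehat X=I$ by pairs $\xi=(K,T)$, where $K^T=-K$ and $T$ is $(n-k)\times k$:
$$\widehat X(\xi)=\begin{pmatrix}I\\T\end{pmatrix}Q,\qquad Q=(I+T^TT)^{-1/2}e^K,\qquad|\xi|=|K|_{\mathcal K}+|T|_{\mathcal Y}.$$
Let $\varphi$ denote $\Phi$ in these coordinates. We allow complex $\xi$ and define all matrix functions by their power series.

**Lemma 3.** *For sufficiently small $|\xi|$ and $|\zeta|$, the map $\varphi$ is defined, $\|D-\Lambda\|\le\delta/4$, and*
$$|\varphi(\xi)-\varphi(\zeta)-\varphi'(0)(\xi-\zeta)|\lesssim(|\xi|+|\zeta|)|\xi-\zeta|.\tag{3.7}$$
*Here $\varphi(0)=0$ and $\varphi'(0)(K,T)=(0,\mathcal LT)$. If $|\xi|_{\mathrm s}$ and $|\zeta|_{\mathrm s}$ are sufficiently small, then also $\|N(\xi)-N(\zeta)\|\lesssim\delta|\xi-\zeta|_{\mathrm s}$.*

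*Proof.* Put $r=|\xi|$. We apply Lemma 2 throughout. First, $|Q^{\pm1}-I|_{\mathcal K}\lesssim r$. For $p=1,2$,
$$A^p\widehat X=\widehat XQ^{-1}\Lambda^pQ+\begin{pmatrix}0\\(B^pT-T\Lambda^p)Q\end{pmatrix}.\tag{3.8}$$
Consequently,
$$S-\Lambda=Q^{-1}[\Lambda,Q]+Q^T\bigl(T^T(\mathcal LT-T)\Lambda\bigr)Q,$$
so $|S-\Lambda|_{\mathcal E}\lesssim r$. It follows that $\|D-\Lambda\|\lesssim\delta r$ and $|F|_{\mathcal K}=|\mathcal S_D(S-\Lambda)|_{\mathcal K}\lesssim r$.

Define
$$\check Z=(BT-T\Lambda)QD^{-1}=\bigl((\mathcal LT-T)Q+(\mathcal LT-T)[\Lambda,Q]\Lambda^{-1}\bigr)\Lambda D^{-1}.$$
Then $|\check Z|_{\mathcal Y}\lesssim r$, and (3.8) gives
$$Z=(I-\widehat X\widehat X^T)\begin{pmatrix}0\\\check Z\end{pmatrix}.\tag{3.9}$$
Thus $|Z|_{\mathcal Y}\lesssim r$ and $|G-I|_{\mathcal K}\lesssim r^2$. The upper block of $\widetilde X$ is $\widetilde Q=Q(I+F-Q^TT^T\check Z)$, and its lower block is $T\widetilde Q+\check Z$. The new coordinates are therefore
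$$T'=T+\check Z\widetilde Q^{-1},\qquad K'=\log\bigl((I+T'^TT')^{1/2}\widetilde QG^{-1/2}\bigr).$$
The matrix $K'$ is skew-symmetric because the transpose of the argument of the logarithm is its inverse.

These formulas show that $\varphi$ is holomorphic on a ball of absolute radius, with $|\varphi(\xi)|\lesssim|\xi|$. To first order, $S=\Lambda+[\Lambda,K]$, $D=\Lambda$, $F=-K$, $\check Z=\mathcal LT-T$, and $\widetilde Q=G=I$. This gives $\varphi'(0)$.

Cauchy's estimates along complex lines bound the second derivative of $\varphi$ on a smaller ball by an absolute constant, which proves (3.7). The same argument bounds the first derivative of $\xi\mapsto S-\Lambda$ in the strong norms, which proves the last assertion. ∎

#### 3.2.4. Analysis of many steps

Lemma 3 alone would give a radius proportional to $1-\gamma$. Two cancellations remove this factor. The coupling between columns is almost skew-symmetric, and the main term that drives it contains the operator $\mathcal D=I-\mathcal L^2$.

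For real coordinates $(K,T)$, define
$$U=\frac{T\Lambda}{\sqrt{\delta m}},\qquad W=\mathcal DU,\qquad\nu=\frac{\|N\|}\delta,\qquad\omega=\|U^TW\|+\|(\mathcal LU)^TW\|.$$
Then $\|U\|=|T|_{\mathcal Y,\mathrm s}$ and $T=\sqrt h\,U\Gamma$.

**Lemma 4.** *Let $\zeta$ be real, with $r=|\zeta|_{\mathrm s}$ sufficiently small. Mark quantities at $\varphi(\zeta)$ by a prime. Then*
$$U'=\mathcal LU+(U-\mathcal LU)M,\qquad\nu'\lesssim r\nu+\omega,\tag{3.10}$$
*where the real matrix $M$ satisfies*
$$\|M\|\lesssim\nu,\qquad\|[\Gamma,M]\|\lesssim h\nu,\qquad\|M+M^T\|\lesssim\nu^2+h\nu.\tag{3.11}$$

*Proof.* Lemma 2(e) and the proof of Lemma 3 give
$$|F|_{\mathcal K,\mathrm s}\lesssim\nu\lesssim r,\qquad\|\Lambda Q-QD\|\lesssim\delta,\qquad\|T\|,\|\check Z\|,\|Z\|\lesssim\sqrt h\,r,\qquad\|R\|\lesssim\sqrt{\delta m}\,r.$$
In particular, $\|Z^TR\|\lesssim\delta r^2$.

Put $J=\Lambda^{-1}QDFQ^{-1}$. By (3.4), the blocks of $\widetilde XD$ are $\Lambda(I+J)Q$ and $(BT+T\Lambda J)Q$. Hence
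$$U'=(\mathcal LU+UJ)(I+J)^{-1}.$$
This is the first formula in (3.10), with $M=I-(I+J)^{-1}$.

We have $\Lambda^{-1}QD=Q+O(h)$ and $Q^{-1}=Q^T(I+T^TT)=Q^T+O(h)$. Thus $J=J_0+O(h\nu)$, where $J_0=QFQ^T$ is skew-symmetric and $|J_0|_{\mathcal K,\mathrm s}\lesssim\nu$. Moreover,
$$\|[\Gamma,J_0]\|=m\|\Lambda^{-1}[\Lambda,J_0]\Lambda^{-1}\|\lesssim h\nu.$$
Now (3.11) follows from $M=J+O(\nu^2)$ and $[\Gamma,M]=(I+J)^{-1}[\Gamma,J](I+J)^{-1}$.

To estimate $\nu'$, put $\Xi=\widetilde X^T(A\widetilde X-\widetilde XD)$ and $P=G^{1/2}$. Then
$$[G,D]=\Xi^T-\Xi,\qquad S'-D=P^{-1}\Xi P^{-1}+[P,D]P^{-1}.$$
The binomial series gives $\|[P,D]\|\lesssim\|[G,D]\|$. Therefore $\|N'\|\le2\|S'-D\|\lesssim\|\Xi\|$.

By (3.3) and (3.4), $A\widetilde X-\widetilde XD=(\widehat XN+R)F+AZ$. Since $\widehat X^TAZ=R^TZ$, it follows that
$$\Xi=(I-F)NF+Z^TRF-FR^TZ+\Omega^T,\qquad\Omega=Z^T(R+AZ).$$
The first three terms are $O(\delta r\nu)$.

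For the last term, use $RS+AR=A^2\widehat X-\widehat XS^2$ and $Z^T\widehat X=0$ to obtain
$$\Omega D=Z^TA^2\widehat X-Z^TRN.$$
Let $Z_2$ be the lower block of $Z$. Apply (3.8) with $p=2$, noting that $B^2T-T\Lambda^2=-\sqrt{\delta m}\,W\Lambda$. This yields
$$\Omega=-\sqrt{\delta m}\,Z_2^TW(\Lambda QD^{-1})-Z^TRND^{-1}.$$
Here $\|\Lambda QD^{-1}\|\lesssim1$ and $\|ND^{-1}\|\lesssim h\nu$. Finally, (3.9) gives
$$Z_2=\sqrt h\,\bigl((\mathcal LU-U)Q(mD^{-1})-U\Gamma QQ^TT^T\check Z\bigr).$$
Hence $\|Z_2^TW\|\lesssim\sqrt h\,\omega$, and $\|\Omega\|\lesssim\delta(\omega+r^2\nu)$. ∎

The next lemma controls these recurrences under geometrically decaying perturbations.

**Lemma 5.** *Let $\sigma>0$ be sufficiently small, and put $r=\sqrt\sigma$. Consider real matrices $U_t$ and numbers $\nu_t\ge0$ with $U_0=0$ and $\nu_0=0$. Define $W_t$ and $\omega_t$ from $U_t$ as above. Suppose that, for $0\le t\le\tau$, we have $\|U_t\|\le r$ and*
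$$U_{t+1}=\mathcal LU_t+P_t,\qquad P_t=(U_t-\mathcal LU_t)M_t+\Pi_t,\qquad\|\Pi_t\|\lesssim\sigma4^{-t},\tag{3.12}$$
$$\nu_{t+1}\le\tfrac14\nu_t+O(\omega_t+\sigma4^{-t}),\tag{3.13}$$
*where $(M_t,\nu_t)$ satisfies (3.11). Then, with constants independent of $\tau$,*
$$\sum_{t\le\tau}\nu_t\lesssim\sigma\log(2/h),\qquad\|U_t\|\lesssim\sigma\rho^t\quad(t\le\tau+1).\tag{3.14}$$

*Proof.* Write $\widehat B=B/m$, so that $\mathcal LY=\widehat BY\Gamma$.

*Step 1: pointwise bounds.* We have
$$\mathcal D\mathcal L^lY=(I-\widehat B^2)\widehat B^lY\Gamma^l+\widehat B^{l+2}Y\Gamma^l(I-\Gamma^2).$$
Since $(1-x^2)|x|^l\le2/(l+1)$ on $[-1,1]$,
$$\|\mathcal D\mathcal L^lY\|\le\frac4{l+1}\|Y\|.\tag{3.15}$$
The identity $\mathcal D(YM)=(\mathcal DY)M+\widehat B^2Y[\Gamma^2,M]$ and (3.11) give
$$\|P_t\|\lesssim r\nu_t+\sigma4^{-t},\qquad\|\mathcal DP_t\|\lesssim\nu_t(\|W_t\|+hr)+\sigma4^{-t}.\tag{3.16}$$

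Put
$$b_t=\frac1{t+1}+h,\qquad w_t=\max_{s\le t}\frac{\|W_s\|}{b_s},\qquad v_t=\max_{s\le t}\frac{\nu_s}{b_s}.$$
For $1\le t\le\tau$, take $l=\lfloor\min(t/2,1/h)\rfloor$ in the identity
$$W_t=\mathcal D\mathcal L^lU_{t-l}+\sum_{s=t-l}^{t-1}\mathcal L^{t-1-s}\mathcal DP_s.$$
Here $1/(l+1)\le2b_t$, $lb_t\le3/2$, $b_s\le2b_t$ in the sum, and $\sum_{s\ge t/2}4^{-s}\lesssim b_t$. Thus (3.15) and (3.16) give
$$\|W_t\|/b_t\le C\bigl(r+v_{t-1}(w_{t-1}+r)\bigr).$$
From (3.13), $\omega_{t-1}\le2r\|W_{t-1}\|$, and $b_{t-1}\le2b_t$, we also get
$$\nu_t/b_t\le\tfrac12v_{t-1}+C(rw_{t-1}+r^2).$$
For small $r$, induction yields $w_t\le2Cr$ and $v_t\le2C(2C+1)r^2$. Hence
$$\|W_t\|\lesssim rb_t,\qquad\nu_t\lesssim\sigma b_t\qquad(t\le\tau).\tag{3.17}$$

*Step 2: summability at late times.* Put $t_0=\lceil1/h\rceil$ and $\Sigma_q=\sum_{t=t_0}^q\nu_t$. We claim that $\Sigma_q\lesssim\sigma$ for $t_0\le q\le\tau$. For $q=t_0$ this follows from (3.17).

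Suppose that $q<\tau$ and $\Sigma_q\le1$. In this induction step, sums over $t$ run from $t_0$ to $q$. On this range $\|W_t\|\lesssim rh$, and $\sum_t4^{-t}\lesssim h$. By (3.16),
$$\|U_{t_0}\|+\sum_t\|P_t\|\lesssim r,\qquad\|W_{t_0}\|+\sum_t\|\mathcal DP_t\|\lesssim rh.\tag{3.18}$$

Call column $j$ *fast* if $|\lambda_j|\ge m+\delta$, and *slow* otherwise. There are at most two slow columns, one for each sign of $\lambda_j$. On the block of fast columns, marked by a superscript f, the operator $\mathcal L$ has norm at most $1/(1+h)$. Therefore (3.12), the relation $W_{t+1}=\mathcal LW_t+\mathcal DP_t$, and (3.18) imply
$$\sum_t\|U_t^{\mathrm f}\|\lesssim r/h,\qquad\sum_t\|W_t^{\mathrm f}\|\lesssim r.$$
The blocks of $U_t^TW_t$ and $(\mathcal LU_t)^TW_t$ with a fast row or column index thus contribute to $\sum_t\omega_t$ at most a constant times
$$\sum_t\bigl(\|U_t\|\|W_t^{\mathrm f}\|+\|U_t^{\mathrm f}\|\|W_t\|\bigr)\lesssim r^2.$$

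At most four entries of each product remain. For a slow column $j$, put
$$a_{pj}=|(U_{t_0})_{pj}|+\sum_t|(P_t)_{pj}|.$$
The triangle inequality and (3.18) give $\sum_pa_{pj}^2\lesssim r^2$. The entry $u_t=(U_t)_{pj}$ satisfies $u_{t+1}=\theta u_t+(P_t)_{pj}$, where $\theta=\lambda_{k+p}/\lambda_j\in(-1,1)$. Consequently,
$$|u_t|\le a_{pj},\qquad(1-|\theta|)|u_t|\le|u_t|-|u_{t+1}|+|(P_t)_{pj}|.$$
Since $(W_t)_{pj}=(1-\theta^2)u_t$, summation gives $\sum_t|(W_t)_{pj}|\le2a_{pj}$. For slow $i$ and $j$, we obtain
$$\sum_t|(U_t^TW_t)_{ij}|\le2\sum_pa_{pi}a_{pj}\lesssim r^2.$$
The same bound holds with $\mathcal LU_t$ in place of $U_t$.

We have shown that $\sum_t\omega_t\lesssim\sigma$. Summing (3.13) gives $\Sigma_{q+1}\le\Sigma_{q+1}/4+O(\sigma)$. Thus $\Sigma_{q+1}\lesssim\sigma$, with a constant independent of $q$. For small $\sigma$ this is at most one, and the induction closes.

Using (3.17) for $t<t_0$, we obtain the first bound in (3.14), and also
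$$\sum_{t\le\tau}(\nu_t^2+h\nu_t)\lesssim\sigma.\tag{3.19}$$

*Step 3: decay of $U_t$.* Split the rows into two groups, according to whether the corresponding diagonal entry of $B$ is nonnegative or negative. On either group, $\widehat B=\pm\rho\Theta$, where $\Theta$ is diagonal with entries in $[0,1]$. Let $Y_t$ consist of these rows of $U_t$, and put
$$\Gamma_1=\pm\rho\Gamma,\qquad\Psi=\Gamma_1+(I-\Gamma_1)M_t.$$
Apart from $\Pi_t$, the update (3.12) on these rows is
$$\begin{pmatrix}\Theta&I-\Theta\end{pmatrix}\begin{pmatrix}Y_t&0\\0&Y_t\end{pmatrix}\begin{pmatrix}\Psi\\M_t\end{pmatrix}.$$
The first factor has norm at most one. With $\Gamma_2=\Gamma_1-\Gamma_1^2$, the bounds (3.11) give
$$\begin{aligned}\Psi^T\Psi+M_t^TM_t&=\Gamma_1^2+[\Gamma_2,M_t]+(M_t+M_t^T)\Gamma_2+O(\nu_t^2)\\&=\Gamma_1^2+O(\nu_t^2+h\nu_t).\end{aligned}$$
Since $\rho\ge1/2$,
$$\|Y_{t+1}\|\le\rho\bigl(1+O(\nu_t^2+h\nu_t)\bigr)\|Y_t\|+O(\sigma4^{-t}).$$
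By (3.19), products of the factors in parentheses are bounded by an absolute constant. Hence $\|Y_t\|\lesssim\sigma\rho^t$ for both groups of rows. ∎

### 3.3. Sufficient Conditions

**Theorem 6.** *There are absolute constants $c_0,C_0>0$ with the following property. Assume (3.1), and let $X_0$ have orthonormal columns with*
$$\epsilon:=\|X-X_0\|\le c_0\sqrt{\delta/\|A\|}.$$
*Then the iteration (3.6) is defined for all $t$, and its Rayleigh quotients always satisfy $|d_j-\lambda_j|\le\delta/4$. For $t\ge1$,*
$$\bigl\|X_t-X-A^t(I-XX^T)X_0\Lambda^{-t}\bigr\|\le C_0\frac{\|A\|\epsilon^2}\delta\rho^t.\tag{3.20}$$
*In particular, for $t\ge0$,*
$$\|X-X_t\|\le\gamma^t\epsilon+C_0\frac{\|A\|\epsilon^2}\delta\rho^t.\tag{3.21}$$
*If $\mu>0$, then $\sup_t\gamma_j^{-t}\|x_j-x_j^{(t)}\|<\infty$ for every $j\le k$. If $\mu=0$, the convergence is quadratic.*

*Proof.* We may assume $\epsilon>0$. Put $\sigma=\epsilon/\sqrt\delta\le c_0$ and $r=\sqrt\sigma$. Let $Q_0$ and $Y_0$ be the upper and lower blocks of $X_0$. Its coordinates $\xi_0=(K_0,T_0)$ satisfy
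$$T_0=Y_0Q_0^{-1}=Y_0+O(\epsilon^2),\qquad K_0=\log\bigl((I+T_0^TT_0)^{1/2}Q_0\bigr)=O(\epsilon).$$
Thus $|\xi_0|_{\mathrm w}\lesssim\sigma$.

The strong norm of $\xi_0$ may be large. We therefore compare the orbit $\xi_{t+1}=\varphi(\xi_t)$ with the real sequence defined by
$$\zeta_0=0,\qquad\chi_t=\xi_t-\zeta_t,\qquad\zeta_{t+1}=\varphi(\zeta_t)+\varphi'(0)\chi_t.$$
We show by induction that these sequences are defined and satisfy
$$|\zeta_t|_{\mathrm s}\le r,\qquad|\chi_t|_{\mathrm w}\le4^{-t}|\xi_0|_{\mathrm w}.\tag{3.22}$$

Assume (3.22) for $t\le\tau$. For small $c_0$ we have $|\xi_t|_{\mathrm w}\le2r$, so the next terms are defined. The weak form of (3.7) gives
$$|\chi_{t+1}|_{\mathrm w}\le Cr|\chi_t|_{\mathrm w}\le\tfrac14|\chi_t|_{\mathrm w},\qquad|\chi_1|_{\mathrm w}\lesssim\sigma^2.\tag{3.23}$$
By the last inequality of Lemma 2(a),
$$|\varphi'(0)\chi_t|_{\mathrm s}\le|\chi_t|_{\mathrm w}.$$
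In particular, $\varphi(\zeta_t)$ and $\zeta_{t+1}$ have strong norm $O(r)$.

Let $U_t$ and $\nu_t$ be the quantities associated with $\zeta_t$. Lemma 4 gives (3.12) with $\|\Pi_t\|\le|\chi_t|_{\mathrm w}$. Together with the Lipschitz bound for $N$ in Lemma 3, it also gives (3.13). Lemma 5 now yields $\|U_{\tau+1}\|\lesssim\sigma$.

Let $\kappa_t$ be the strong norm of the first component of $\zeta_t$. The first component of $\varphi'(0)$ vanishes, so (3.7) gives
$$\kappa_{t+1}\lesssim(\kappa_t+\|U_t\|)^2\le r^2=\sigma.\tag{3.24}$$
Thus $|\zeta_{\tau+1}|_{\mathrm s}\lesssim\sigma$, which is at most $r$ for small $c_0$. This proves (3.22). Lemma 3 then gives the bound on the Rayleigh quotients.

We next prove (3.20). The bounds (3.14) now hold for all $\tau$. From (3.24) we get $\kappa_{t+1}\le\kappa_t/8+O(\sigma^2\rho^{2t})$, and hence $\kappa_t\lesssim\sigma^2\rho^{2t}$. By (3.23), $|\chi_t|_{\mathrm w}\lesssim\sigma^24^{-t}$ for $t\ge1$. Therefore
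$$\|P_s\|\lesssim\sigma\rho^s\nu_s+\sigma^24^{-s}\qquad(s\ge1).$$
Since $U_1=\Pi_0$, it follows that
$$\|U_t-\mathcal L^{t-1}\Pi_0\|\le\sum_{s=1}^{t-1}\rho^{t-1-s}\|P_s\|\lesssim\sigma^2\log(2/h)\rho^t.$$
Multiply on the right by $\sqrt h\,\Gamma$. We have $\sqrt h\,\Pi_0\Gamma=\mathcal LT_0$ and $\sqrt h\log(2/h)\lesssim1$. After adding $\chi_t$, the components of $\xi_t=(K_t,T_t)$ satisfy
$$K_t=O(\sigma^2\rho^t),\qquad T_t=\mathcal L^tY_0+O(\sigma^2\rho^t)\qquad(t\ge1).$$
In particular, $\|T_t\|\lesssim\sigma\rho^t$. The factor $Q$ at $\xi_t$ equals $I+O(\|K_t\|+\|T_t\|^2)$, so
$$X_t=\begin{pmatrix}I\\\mathcal L^tY_0\end{pmatrix}+O(\sigma^2\rho^t).$$
This is (3.20), and (3.21) follows from $\|\mathcal L^tY_0\|\le\gamma^t\epsilon$.

For the individual columns, let $t$ be large. Gram–Schmidt applied to $(X_t,x_{k+1},\dots,x_n)$ gives an orthogonal completion of $X_t$ within $C_A\|X-X_t\|$ of $I$. Here $C_A$ denotes constants that may depend on $A$. Theorem 1 applies to this completion. By (3.5), orthonormalization changes column $j$ by
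$$\|(G^{1/2}-I)e_j\|\le\|(G-I)e_j\|\le\|\widetilde X-X_t\|\,\|\widetilde x_j-x_j^{(t)}\|.$$
Combining the two bounds gives
$$\|x_j-x_j^{(t+1)}\|\le\bigl(\gamma_j+C_A\|X-X_t\|\bigr)\|x_j-x_j^{(t)}\|.$$
The last two assertions follow, because $\sum_t\|X-X_t\|<\infty$. ∎

### 3.4. Necessary Conditions

**Theorem 7.** *Assume (3.1).*

*(a) If $k\ge2$, there is an $X_0$ with orthonormal columns and*
$$\|X-X_0\|\le3\sqrt{g/\operatorname{spr}(A)}$$
*from which (3.6) does not converge to $X$, even up to the signs of the columns. This remains true if one sets $f_{ij}=0$ whenever $d_i=d_j$.*

*(b) Suppose that $|\lambda_j|=m$ for a target $j$, and that $A$ has an eigenvalue $\lambda_p$ with $\lambda_p\lambda_j<0$. Then the first step divides by zero at an orthonormal start within distance $\sqrt{m/|\lambda_p|}$ of $X$.*

*Proof.* (a) We use the stated convention for $f_{ij}$, which gives the stronger assertion. Label the targets so that $\lambda_2-\lambda_1=g$. Let $P$ be the signed permutation that replaces the first two columns $(q_1,q_2)$ of a matrix by $(-q_2,q_1)$. The definitions give
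$$\Phi(\widehat XP)=\Phi(\widehat X)P.\tag{3.25}$$
If $4g>\operatorname{spr}(A)$, take the fixed point $XP$, whose distance from $X$ is $\sqrt2$.

Now let $4g\le\operatorname{spr}(A)$. After possibly replacing $A$ by $-A$ and relabeling, we have
$$\ell:=\lambda_{\max}-\lambda_1>\operatorname{spr}(A)/2\ge2g.$$
Choose $p$ with $\lambda_p=\lambda_{\max}$. For $\alpha,\beta\in(0,\pi/2)$, put $y=-x_1\sin\alpha+x_p\cos\alpha$ and
$$q_1=x_1\cos\alpha+x_p\sin\alpha,\qquad q_2=x_2\cos\beta+y\sin\beta,\qquad q_p=-x_2\sin\beta+y\cos\beta.$$
Form $\widehat X$ from $X$ by substituting $q_1$ and $q_2$, and also $q_p$ if $p\le k$. Any other columns are exact eigenvectors and take no part in the step. We have
$$d_1=\lambda_1+\ell\sin^2\alpha,\qquad d_2=\lambda_1+g\cos^2\beta+\ell\cos^2\alpha\sin^2\beta,$$
and $s_{12}=\ell\sin\alpha\cos\alpha\sin\beta>0$.

The difference $d_1-d_2$ increases with $\alpha$ and vanishes at a unique $\alpha_\beta$. At that point,
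$$d_1=d_2=\lambda_2+(\ell-2g)\frac{\sin^2\beta}{1+\sin^2\beta}.$$
Call the corresponding matrix $X_*$. As $\beta\to0$, we have $\sin^2\alpha_\beta\to g/\ell$. For small $\beta>0$, therefore,
$$\|X-X_*\|<\sqrt{2g/\ell}<2\sqrt{g/\operatorname{spr}(A)},\qquad d_1\ne0.$$
If $p\le k$, then $d_p=\lambda_1+\lambda_2+\lambda_p-2d_1$ is strictly monotone in $\beta$ and tends to $\lambda_p-g>\lambda_2$. So $d_p\notin\{0,d_1\}$ for small $\beta>0$. Fix such a $\beta$.

Let $\alpha\uparrow\alpha_\beta$. Then $f_{12}=-f_{21}\to+\infty$, while $Z$ and the other entries of $F$ remain bounded. We claim that $\Phi(\widehat X)\to X_*P$.

If $p>k$, the two active columns of $\widetilde X/f_{12}$ tend to the first two columns of $X_*P$. The claim follows from the continuity and scale invariance of the polar factor. If $p\le k$, then $Z=0$. On the three active columns, the polar factor of $I+F$ is the rotation through $\arctan\|F\|$ about the kernel of $F$. The angle tends to $\pi/2$ and the axis tends to $e_p$, which again proves the claim.

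For $\alpha$ close to $\alpha_\beta$, both $\widehat X$ and $\Phi(\widehat X)P^{-1}$ thus lie in the stated ball. If the orbit of the second converges to $X$ up to signs, then by (3.25) the orbit of the first converges to $XP$ up to signs. At least one of the two starts has the required property.

(b) Rotate $X$ in the plane of $x_j$ and $x_p$ through the angle $\theta$ with $\tan^2\theta=m/|\lambda_p|$. Then $d_j=0$, and the distance from $X$ is $2\sin(\theta/2)\le\tan\theta$. ∎

Suppose that $k\ge2$, $g\le m$, and $\operatorname{spr}(A)\gtrsim\|A\|$. By Theorems 6 and 7, the largest ball of orthonormal starts attracted to $X$ then has radius of order $\sqrt{g/\|A\|}$. Part (b) shows that $m$ cannot in general be dropped from the definition of $\delta$.

The quadratic term in (3.21) is also necessary.

**Example 8.** Let $A=\operatorname{diag}(1,1-g,0)$, with $0<g\le1/2$ and $k=2$. Then $\gamma=0$ and $\delta=g$. With $u=(1,1)^T/\sqrt2$ and $0<\theta<\pi/2$, take
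$$X_0=\begin{pmatrix}I-(1-\cos\theta)uu^T\\ \sin\theta\,u^T\end{pmatrix},\qquad\epsilon=\|X-X_0\|=2\sin(\theta/2).$$
Direct calculation gives $s_{12}=-\frac14(2-g)\sin^2\theta$ and $d_2-d_1=-g\cos\theta$. Since $\sin^2\theta/\cos\theta\ge\epsilon^2$,
$$a:=\|\widetilde X-X_0\|\ge|f_{12}|\ge\frac{\epsilon^2}{4g}.$$
By (3.5), $\|X_1-X_0\|\ge a+1-\sqrt{1+a^2}$. This expression increases with $a$ and is at least $a/2$ on $[0,1]$. For $\epsilon^2\le4g$, we conclude that
$$\|X-\widetilde X\|\ge\frac{\epsilon^2}{4g}-\epsilon,\qquad\|X-X_1\|\ge\frac{\epsilon^2}{8g}-\epsilon.$$
Thus the first step increases the error when $g\ll\epsilon\ll\sqrt g$, although the iteration converges.

Now take $g=10^{-12}$ and $\epsilon=10^{-9}$. Complete $X_0$ to the plane rotation that produces it, so that the quantity $\|E\|$ of [15] equals $\epsilon$. The parameters of [15, Theorem 3.7] are $\rho_1\approx243$ and $\rho_2\approx4\cdot10^8$. Its hypothesis becomes $\gamma\le0.979\ldots$, which holds. Its conclusion is $\|X-\widetilde X\|<\epsilon$, whereas $\|X-\widetilde X\|\ge249\epsilon$. The proof there uses $1/\epsilon\le100$ under the assumption $\epsilon<1/100$.

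## 4. Variants of the Method

### 4.1. Other parts of the spectrum

Section 5 of [15] reaches other eigenvectors by applying the method to $A-\alpha I$ or $A^2-\alpha I$. Theorem 6 applies whenever the transformed matrix satisfies (3.1), with $\delta$, $\gamma$, and the norm computed from that matrix. These transformations often put $\gamma$ close to one. This slows convergence, but the guaranteed radius contains no factor $1-\gamma$.

### 4.2. A full eigenbasis

For $k=n$ and $\widehat H=\widehat X$, formula (3.2) is the Ogita–Aishima update [9] without a cluster test, as in [14, Algorithm 1].

**Theorem 9.** *There are absolute constants $c_1,C_1>0$, with $C_1c_1^2<1$, such that the following holds. Let $n\ge2$, and let $A$ be real symmetric with simple eigenvalues, smallest gap $g$, and orthogonal eigenvector matrix $X$. Suppose that $X_0\in\mathbb R^{n\times n}$ satisfies $\epsilon=\|X-X_0\|\le c_1\sqrt{g/\|A\|}$. Then the iterates of (3.2), without orthonormalization, are defined and satisfy*
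$$\|X-X_t\|\le\bigl(C_1\|A\|\epsilon^2/g\bigr)^{2^{t-1}}\qquad(t\ge1).$$

*Proof.* Assume $A=\Lambda$, $X=I$, and $\|A\|=1$, and put $\delta=g/2\le1$. The statements of Lemma 2 that involve only the $\mathcal K$- and $\mathcal E$-norms use only $\|\Lambda\|\le1$ and $\delta\le\min(g,1)$, so they remain valid. We use the weak norms.

Let $\widehat X=I+K$, where $K$ is any complex matrix with $r=|K|_{\mathcal K}$ small. Put
$$\widehat G=\widehat X^T\widehat X,\qquad E=\widehat X^T[\Lambda,K]=\widehat X^T\Lambda\widehat X-\widehat G\Lambda.$$
Then $|\widehat G-I|_{\mathcal K}\lesssim r$ and $|E|_{\mathcal E}\lesssim r$. Hence $d_j-\lambda_j=e_{jj}/\widehat g_{jj}=O(\delta r)$, and $V=E+\widehat G(\Lambda-D)$ satisfies $|V|_{\mathcal E}\lesssim r$. The new error is
$$K'=K+(I+K)\bigl(\mathcal S_DV+\tfrac12\operatorname{diag}(I-\widehat G)\bigr).$$
It is holomorphic in $K$ on a ball of absolute radius, with $|K'|_{\mathcal K}\lesssim r$. Its linear part is $K-(K-\operatorname{diag}K)-\operatorname{diag}K=0$.

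Cauchy's estimate gives $|K'|_{\mathcal K}\le C|K|_{\mathcal K}^2$ with an absolute $C\ge1$. Since $|X_0-I|_{\mathcal K}\le\epsilon/\sqrt\delta$, induction gives $\|X_t-I\|\le(C\epsilon/\sqrt\delta)^{2^t}$ for small $c_1$. Take $C_1=2C^2$. ∎

## 5. Conclusion

For distinct dominant eigenvalues, the subset refinement with polar orthonormalization converges in exact arithmetic from distance $c_0\sqrt{\delta/\|A\|}$, uniformly in $n$, $k$, and $\gamma$. For $k\ge2$, this order is optimal whenever $g\le m$ and the width of the spectrum is comparable to $\|A\|$. The error can grow inside this region, so the result cannot be obtained from one-step contraction in the spectral norm.

We have not computed numerical values for the absolute constants. Rounding errors, multiple targeted eigenvalues, and convergence for $k<n$ under other forms of reorthogonalization are not covered.

## References

[1] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

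[2] R. Bhatia, C. Davis, and A. McIntosh, Perturbation of spectral subspaces and solution of linear operator equations, *Linear Algebra Appl.* 52/53 (1983), 45–67.

[3] M. Clint and A. Jennings, The evaluation of eigenvalues and eigenvectors of real symmetric matrices by simultaneous iteration, *Comput. J.* 13 (1970), 76–80.

[4] J. J. Dongarra, C. B. Moler, and J. H. Wilkinson, Improving the accuracy of computed eigenvalues and eigenvectors, *SIAM J. Numer. Anal.* 20 (1983), 23–45.

[5] A. Jennings, A direct iteration method of obtaining latent roots and vectors of a symmetric matrix, *Proc. Cambridge Philos. Soc.* 63 (1967), 755–765.

[6] R. Khouja, B. Mourrain, and J.-C. Yakoubsohn, Newton-type methods for simultaneous matrix diagonalization, arXiv:2110.11133.

[7] N. Kodali, K. Ramakrishnan, and P. Motamarri, Residual-based Chebyshev filtered subspace iteration for sparse Hermitian eigenvalue problems tolerant to inexact matrix-vector products, arXiv:2503.22652.

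[8] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, 1993.

[9] T. Ogita and K. Aishima, Iterative refinement for symmetric eigenvalue decomposition, *Japan J. Indust. Appl. Math.* 35 (2018), 1007–1035.

[10] H. Rutishauser, Computational aspects of F. L. Bauer's simultaneous iteration method, *Numer. Math.* 13 (1969), 4–13.

[11] K. Shiroma and Y. Yamamoto, Fixed-point analysis of Ogita–Aishima's symmetric eigendecomposition refinement algorithm for multiple eigenvalues, arXiv:1909.13709.

[12] G. W. Stewart, Accelerating the orthogonal iteration for the eigenvectors of a Hermitian matrix, *Numer. Math.* 13 (1969), 362–376.

[13] T. Terao, Iterative refinement for diagonalizable non-Hermitian eigendecompositions, arXiv:2604.02840.

[14] T. Terao and K. Ozaki, Forward error-oriented iterative refinement for eigenvectors of a real symmetric matrix, arXiv:2602.19090.

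[15] T. Terao, K. Ozaki, T. Imamura, and T. Ogita, Iterative refinement for a subset of eigenvectors of symmetric matrices via matrix multiplications, arXiv:2602.23778.
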